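\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\At}{\mathit{At}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\Neg}{\mathit{Neg}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Kon}{\mathit{Kon}}
\newcommand{\vph}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A universal translation of default logic into\\ normal modal nonmonotonic logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denecker, Marek and Truszczy\'nski proved that Konolige's translation aligns four semantics of default logic with four semantics of modal theories. The modal counterpart of Reiter's semantics was specially constructed, and they asked whether it arises from some modal logic by the McDermott--Doyle scheme. We strengthen their theorem and answer the question for normal modal logics. We work with countable propositional languages and consistent expansions.

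We give one default-by-default translation, without new atoms, that satisfies their theorem and is universal in the following sense. For each normal modal logic $L$, either its $L$-expansions are exactly Reiter's consistent extensions, or no translation into nonmonotonic $L$ keeps the facts unchanged and matches extensions one-to-one with expansions, even with auxiliary atoms and no bound on size. A rank defined from the frames of $L$ tells the cases apart. For logics containing K4, the first case holds exactly when $L\subseteq\mathrm{S4F}$. For theories with finitely many prerequisites, we determine the expansions of a similar translation in every normal logic. Over finite alphabets, the rank also classifies all normal McDermott--Doyle logics up to modular translation, and yields an infinite chain between Moore's logic and S4F.
\end{abstract}

\section{INTRODUCTION}

Default logic \cite{re80} and the modal nonmonotonic logics of McDermott and Doyle \cite{md80,mc82} both formalize inference from the absence of knowledge. The second approach produces a nonmonotonic logic from every monotonic modal logic $L$. Moore's autoepistemic logic \cite{mo85} is the case $L=\mathrm{KD45}$ \cite{sh90}. It is natural to ask which of these logics contain default logic.

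Konolige \cite{ko88} proposed a simple modal reading of defaults. In Moore's logic it yields weak extensions rather than Reiter's extensions \cite{mt92}. Gottlob \cite{go95} showed that no modular translation into Moore's logic yields Reiter's extensions, and Janhunen \cite{ja99} extended this to one-to-one translations with auxiliary atoms. On the positive side, Truszczy\'nski \cite{tr91} found a translation that works in a whole range of logics, and this range reaches up to S4F \cite{st94,tr07}. Ranges of logics with the same expansions were studied in \cite{mst93}. These results concern particular logics or intervals of logics.

Denecker, Marek and Truszczy\'nski \cite{dmt00,dmt03} explained the behaviour of Konolige's translation by means of operators. Their main theorem says that the translation preserves four operators and hence four semantics. One of them is Reiter's. Its modal counterpart, however, is defined by an operator introduced for the purpose. They left open whether its fixpoints are the $L$-expansions for some modal logic $L$. If theories may not be rewritten, the answer is no for a simple reason. The theory $\{Kp\supset p,\ \neg Kp\supset p\}$ has no extension, while the tautologically equivalent theory $\{p\}$ has one (compare \cite{dmt11}). What remains is to decide for which $L$ a modular rewriting exists.

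In this paper we decide this for all normal modal logics. We modify Konolige's translation by iterating the modality on prerequisites. The modification leaves all four operators unchanged, so the theorem of \cite{dmt00} holds for it verbatim. In addition, it captures Reiter's consistent extensions in \emph{every normal modal logic in which any one-to-one modular translation does} (Theorem~\ref{main}). We characterize these logics by a rank. The same characterization applies to extensions of arbitrary modal theories and, with one additional atom, to partial extensions. Some of these logics admit no translation by a fixed formula scheme (Theorem~\ref{sharp}), so translations of the earlier kind cannot reach them.

We also determine what happens in the other normal logics. For theories with finitely many prerequisites and sufficiently many iterations, the translation yields a semantics that we describe exactly in terms of the rank (Theorem~\ref{exact}). Rank $0$ gives Moore's semantics, rank $\infty$ gives Reiter's, and rank $k$ excludes circular arguments that are exposed by at most $k$ possible worlds. Finally, over finite alphabets, comparing ranks decides whether one normal McDermott--Doyle logic translates modularly into another (Theorem~\ref{class}).

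An arbitrary normal logic need not be Kripke complete or have the finite model property, and nothing bounds the lengths of the paths in its frames. The main technical step, Theorem~\ref{short}, shows that the paths we need can always be made short, with bounds independent of the logic.

\section{PRELIMINARIES}

The set $\At$ of atoms is finite or countable. Formulas are built with $\top,\bot,\neg,\wedge,\vee$ and $K$, and $\supset$ is an abbreviation. A formula without $K$ is \emph{objective}. A \emph{structure} is a set of interpretations of $\At$. For objective $\alpha$, we write $Q\models\alpha$ if every member of $Q$ satisfies $\alpha$. A structure is \emph{closed} if it is the set $\Mod(W)$ of models of an objective theory $W$. If $\At$ is finite, $\chi_Q$ is an objective formula whose set of models is $Q$. We abbreviate
\[
B\vph=\neg K\neg K\vph,\qquad K^{[n]}\vph=K\vph\wedge K^2\vph\wedge\dots\wedge K^n\vph .
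\]

We recall the operators of \cite{dmt00}. For structures $P,S$ and an interpretation $I$, the truth function ${\cal H}_{(P,S),I}$ evaluates atoms by $I$ and treats constants, $\wedge$ and $\vee$ classically. It makes $\neg\vph$ true if ${\cal H}_{(S,P),I}$ makes $\vph$ false. It makes $K\vph$ true if ${\cal H}_{(P,S),J}$ makes $\vph$ true for all $J\in P$. For a modal theory $T$, let
\[
d_T(P,S)=\{I: {\cal H}_{(S,P),I}\mbox{ makes every formula of $T$ true}\}.
\]
This set grows with $P$. Let $D_T(Q)=d_T(Q,Q)$, and let $D^{st}_T(S)$ be the greatest fixpoint of $d_T(\cdot,S)$ under inclusion. Thus $D^{st}_T(S)$ contains every $P$ with $P\subseteq d_T(P,S)$. On pairs, put
\[
{\cal D}_T(P,S)=(d_T(P,S),d_T(S,P)),\qquad
{\cal D}^{st}_T(P,S)=(D^{st}_T(S),D^{st}_T(P)).
\]
The fixpoints of $D_T$, $D_T^{st}$, ${\cal D}_T$ and ${\cal D}_T^{st}$ are the \emph{Moore expansions}, \emph{extensions}, \emph{partial expansions} and \emph{partial extensions} of $T$.

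A default theory $\Delta=(D,W)$ has four analogous operators $E_\Delta$, $E^{st}_\Delta$, ${\cal E}_\Delta$ and ${\cal E}^{st}_\Delta$. Their fixpoints are the weak extensions, Reiter's extensions (as sets of models), and the partial versions of these. Konolige's translation $\Kon(\Delta)$ keeps the \emph{facts} $W$ and replaces each default $\frac{\alpha:\beta_1,\dots,\beta_k}{\gamma}$, $k\ge0$, by $K\alpha\wedge\bigwedge_j\neg K\neg\beta_j\supset\gamma$.

\begin{theorem}[\cite{dmt00}]\label{dmt}
If $T=\Kon(\Delta)$, then $E_\Delta=D_T$, ${\cal E}_\Delta={\cal D}_T$, $E^{st}_\Delta=D^{st}_T$ and ${\cal E}^{st}_\Delta={\cal D}^{st}_T$.
\end{theorem}

A theory is \emph{flat} if $K$ is never nested in it. Every $T$ can be rewritten, formula by formula, as a flat theory $T^\flat$ with $d_{T^\flat}=d_T$ \cite{dmt03}. Indeed, $\cal H$ respects conjunctive normal forms, distributes $K$ over $\wedge$, and identifies $K(\psi\vee\mu)$ with $K\psi\vee\mu$ when $\mu$ is a disjunction of formulas $K\alpha$ and $\neg K\alpha$. Flat formulas are left unchanged.

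For flat $T$, we call $\alpha$ a \emph{prerequisite} if $K\alpha$ has a negative occurrence in $T$. The set $d_T(P,S)$ consists of the models of $T$ after each negative occurrence of a formula $K\alpha$ is replaced by the truth value of $P\models\alpha$, and each positive occurrence of a formula $K\beta$ by that of $S\models\beta$. In particular, it is closed.

Throughout, $L$ is a normal modal logic. The set $\Cn_L(T)$ is the closure of $T$ and the instances of $L$ under modus ponens and necessitation. We use the standard deduction theorem: if $\psi\in\Cn_L(T\cup\{\theta\})$, then $(\theta\wedge K^{[n]}\theta)\supset\psi$ is in $\Cn_L(T)$ for some $n\geq1$.

An \emph{$L$-expansion} of $T$ is a \emph{consistent} set $E$ such that $E=\Cn_L(T\cup\{\neg K\vph:\vph\notin E\})$. Such a set is stable. It is therefore the set $\Th(Q)$ of formulas true throughout the universal Kripke model $Q$, for a unique nonempty closed $Q$ \cite{mt93}. We call $Q$ an $L$-expansion too, and write $\Neg(Q)=\{\neg K\vph:\vph\notin\Th(Q)\}$. An $L$-expansion $Q$ of $T$ remains one when formulas of $\Th(Q)$ are added to $T$. The following test is standard.

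\begin{lemma}\label{test}
A nonempty closed $Q$ is an $L$-expansion of $T$ if and only if $\Th(Q)$ contains $T$ and all instances of $L$, and $\Cn_L(T\cup\Neg(Q))$ contains all objective formulas of $\Th(Q)$.
\end{lemma}

\begin{proof}
Necessity is clear. Conversely, the conditions give $\Cn_L(T\cup\Neg(Q))\subseteq\Th(Q)$. We derive each $\vph\in\Th(Q)$ by induction on modal depth. For each outermost subformula $K\psi$ of $\vph$, either $\psi\in\Th(Q)$ and $K\psi$ is derivable by induction, or $\neg K\psi\in\Neg(Q)$. So $\vph$ is derivably equivalent to an objective formula of $\Th(Q)$.
\end{proof}

\section{THE RANK OF A MODAL LOGIC}

A \emph{frame} is a general frame \cite{brv}. It consists of a set of points, a successor relation, and a Boolean algebra of \emph{admissible} sets. This algebra is closed under the operation $\Diamond$, where $\Diamond A$ is the set of points with a successor in $A$. It is a frame \emph{for $L$} if $L$ holds at every point whenever the atoms denote admissible sets.

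Let $\delta(x,A)\in\{0,1,\dots,\infty\}$ be the least length of a path from $x$ to $A$. We say that $x$ \emph{reaches $A$ within $n$ steps} if there is such a path of length between $1$ and $n$. For admissible $A$, this condition defines an admissible set, and so does $\delta(x,A)=t$ for finite $t$.

As in Schwarz's minimal model semantics \cite{sc92}, we use frames with a final cluster that is seen from everywhere. A \emph{base} is a nonempty set $Z$ such that every point has all of $Z$ among its successors, and points of $Z$ have no other successors. For finite $m\ge1$, an \emph{$m$-frame} is a frame with a base $Z$ and a partition into admissible sets $X_1,\dots,X_m$ that all meet $Z$. A nonempty admissible set disjoint from $Z$ is \emph{outer}. A \emph{$k$-family} consists of $k\geq1$ disjoint outer sets such that, for some $n$, every point of their union reaches each of them within $n$ steps.

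The \emph{rank} $r_L(m)$ is defined as follows:
\begin{enumerate}
\item $r_L(m)=-2$ if there is no $m$-frame for $L$.
\item $r_L(m)=-1$ if there are $m$-frames for $L$, but none has an outer set.
\item Otherwise, $r_L(m)$ is the supremum of $0$ and all $k$ such that some $m$-frame for $L$ has a $k$-family.
\end{enumerate}
Merging two classes $X_i$ shows that $r_L$ is nonincreasing. For a nonempty structure $Q$, let $r_L(Q)$ be the minimum of $r_L(m)$ over finite $m\le|Q|$. We say that $L$ has \emph{full rank} if $r_L(m)=\infty$ for all $m$.

For a Kripke frame $Y$, let $Y\oplus m$ be obtained by adding a base of $m$ new points. Let ${\sf C}_k$ be the cluster with $k$ points. Recall that S4F is the logic of all frames ${\sf C}_k\oplus m$ \cite{se71}. For fixed $k\geq1$, let $L_k$ be the logic of the frames ${\sf C}_k\oplus m$, $m\geq1$.

\begin{theorem}\label{examples}
\begin{enumerate}
\item If $\mathrm{KB}\subseteq L\subseteq\mathrm{S5}$, then $r_L$ is constantly $-1$.
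\item If $\mathrm{K5}\subseteq L\subseteq\mathrm{KD45}$, then $r_L$ is constantly $0$.
\item The rank of $L_k$ is constantly $k$.
\item If $L\subseteq\mathrm{S4F}$, then $L$ has full rank. If $\mathrm{K4}\subseteq L$, the converse holds.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are witnessed by $Y\oplus m$, where $Y$ is empty, an irreflexive point, or ${\sf C}_k$. For the upper bounds, note that no path leads from the base to an outer set.

(1) If $O$ is outer, axiom B puts all successors of a point of $O$ in $\Diamond O$. This is impossible for base points.

(2) A point in the union $O$ of a family lies in $\Diamond^nO$ for some $n\ge1$. Axiom 5 puts all its successors in $\Diamond^nO$, which is again impossible.

(3) Let $o_1,\dots,o_{k+1}$ be pairwise inconsistent objective formulas with disjunction $o$. The formula $B\neg o\wedge\bigwedge_j\neg K\neg o_j$ is unsatisfiable in ${\sf C}_k\oplus m$, since $B\neg o$ makes $o$ false on the base. Given a $(k+1)$-family in a frame for $L_k$, let suitable $o_j$ denote its sets. By axiom 4, the formula is then true on their union, a contradiction.

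(4) Suppose $\mathrm{K4}\subseteq L$. Take an $m$-frame for $L$ with a $k$-family $O_1,\dots,O_k$, whose union is $O$, and put $V=\Diamond O$. By axiom 4, $O\subseteq V$, every point of $V$ has a successor in each $O_j$, and no point outside $V$ has a successor in $V$. Send $O_j$ to the $j$th point of ${\sf C}_k$, the rest of $V$ to its first point, and $X_i\setminus V$ to the $i$th base point. This is a bounded morphism onto ${\sf C}_k\oplus m$ with admissible fibres. So $L$ is valid in ${\sf C}_k\oplus m$. With full rank this holds for all $k$ and $m$.
\end{proof}

We next connect frames with derivations. Let $\Gamma=\Cn_L(\Gamma)$ be consistent. The points of its \emph{canonical model} are the maximal consistent supersets of $\Gamma$, and $y$ is a successor of $x$ if $\{\vph:K\vph\in x\}\subseteq y$. The admissible sets are the sets $[\vph]=\{x:\vph\in x\}$. This is a frame for $L$, a formula $\vph$ is true exactly on $[\vph]$, and the formulas true everywhere are those of $\Gamma$ \cite{brv}.

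Call an outer set $O$ \emph{minimal} if $\delta(\cdot,A)$ is bounded on $O$ for every nonempty admissible $A$.

\begin{lemma}\label{canon}
Let $Q$ be nonempty and closed, and let $\Gamma=\Cn_L(\Gamma)\supseteq\Neg(Q)$ be consistent.
\begin{enumerate}
\item The canonical model of $\Gamma$ has a base that carries exactly the interpretations in $Q$. It is an $m$-frame for every finite $m\le|Q|$.
\item Let $o$ be objective, with $Q\models\neg o$ and $\neg o\notin\Gamma$. Then $\Gamma$ extends to a consistent $\Gamma'=\Cn_L(\Gamma')$ in whose canonical model $[o]$ is outer and minimal.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $K\vph$ belongs to a point, then $\vph\in\Th(Q)$, since otherwise $\neg K\vph\in\Gamma$. Hence $\Gamma\subseteq\Th(Q)$, and every point of $Z=\{x:\Th(Q)\subseteq x\}$ is a successor of every point. As $\Th(Q)$ is closed under necessitation, successors of points of $Z$ lie in $Z$. For $I\in Q$, the formulas true at $I$ in the universal model $Q$ form a point of $Z$. Since $Q$ is closed, $Z$ carries no other interpretations. Objective formulas separating $m$ members of $Q$ give the partition.

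(2) By Zorn's lemma, take $\Gamma'\supseteq\Gamma$ maximal among the theories closed under $\Cn_L$ that omit $\neg o$. Then $[o]$ is outer. If $[\psi]\neq\emptyset$, then $\neg\psi\notin\Gamma'$, so $\neg o\in\Cn_L(\Gamma'\cup\{\neg\psi\})$. By the deduction theorem, $\delta(\cdot,[\psi])$ is bounded on $[o]$.
\end{proof}

\begin{lemma}\label{two}
\begin{enumerate}
\item For nonempty closed $Q$, the set $\Th(Q)$ contains all instances of $L$ if and only if $r_L(Q)\ge-1$.
\item If $1\leq k\le r_L(m)$ and $k$ is finite, then some $m$-frame for $L$ has a $k$-family with minimal union.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For necessity apply Lemma~\ref{canon} to $\Gamma=\Th(Q)$. Conversely, let $\vph$ be an instance of $L$. Choose a finite $Q_0\subseteq Q$ with the same restrictions to the atoms of $\vph$ as $Q$. In a $|Q_0|$-frame for $L$, assign the $i$th member of $Q_0$ to the points of $X_i$. Then $\vph$ holds on the base, so $\vph\in\Th(Q_0)$ and hence $\vph\in\Th(Q)$.

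(2) Take an $m$-frame for $L$ with a $k$-family. In an auxiliary finite language, introduce atoms for the $X_i$ and atoms $o_j$ for the sets of the family. Let $Q$ be the set of interpretations on the base, so $|Q|\geq m$. Let $\Gamma$ be the set of formulas true everywhere. It contains $\Neg(Q)$. It also contains formulas saying that the $o_j$ are disjoint and that each point satisfying $o=\bigvee_j o_j$ reaches each $o_j$ within $n$ steps, for some $n$. Now apply Lemma~\ref{canon}(2).
\end{proof}

The definition of a $k$-family puts no bound on $n$. To obtain one, we will colour points by their distance from a suitable set, in the manner of a Rokhlin tower. The next lemma supplies this set.

Fix a frame with a minimal set $O$. Call an admissible set \emph{near} if $\delta(\cdot,O)$ is bounded on it. A near set is disjoint from the base, and the distance to any nonempty admissible set is bounded on it. Given near sets $U_0,\dots,U_s$, consider tuples $(y_0,\dots,y_s)$ with $y_t\in U_t$. Such a tuple is a \emph{chain} if each $y_{t+1}$ is a successor of $y_t$. It is a \emph{$b$-star} if for each $t\geq1$ there is a path of length between $1$ and $b$ from $y_0$ to $y_t$.

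\begin{lemma}\label{root}
Suppose that a chain exists, and let $M\geq1$. There are a nonempty admissible $C\subseteq U_0$ and numbers $\ell_0,\dots,\ell_s$ such that every point of $C$ is the first entry of a chain with
\[
\min(\delta(y_t,C),M)=\ell_t\quad\mbox{for all $t$.}
\]
The same holds for $b$-stars.
\end{lemma}

\begin{proof}
Choose an admissible $C'\subseteq U_0$ and a chain starting in $C'$ so as to maximize $\sum_t\min(\delta(y_t,C'),M)$. Let $\ell_t$ be the terms of this sum. Let $C\subseteq C'$ be the set of first entries of the chains that start in $C'$ and have exactly these terms. It is nonempty and admissible. Replacing $C'$ by $C$ cannot decrease any term for such a chain, and by maximality it cannot increase one. The proof for stars is identical.
\end{proof}

Given $C$, we call $g(y)=\delta(y,C)$ the \emph{level} of $y$. To \emph{descend} is to follow a shortest path to $C$, which lowers the level by one at each step. Fix a bound $e$ for $g$ on $U_0\cup\dots\cup U_s$, and put $G=\{y:g(y)\le e\}$. This set is outer.

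\begin{theorem}\label{short}
Let $k,m\geq1$ be finite.
\begin{enumerate}
\item If $r_L(m)\ge k$, some $m$-frame for $L$ has disjoint outer sets $A_1,\dots,A_k$ such that every point of their union reaches each $A_i$ within $3k$ steps.
\item If $r_L(m)=\infty$, the same holds with $16i^4$ steps for $A_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take a $k$-family $O_1,\dots,O_k$ with minimal union $O$. Let $U_0=O$ and $x\in O$. If $x$ reaches each $O_j$ within $k$ steps, put $U_j=O_j$. Otherwise, for some $j$, the shortest path of positive length from $x$ to $O_j$ has length $n>k$. Then put $U_t=\{y:\delta(y,O_j)=n-t\}$ for $1\le t\le k$. In both cases $U_1,\dots,U_k$ are disjoint and near, and a $k$-star exists. Apply Lemma~\ref{root} with $M=k$.

If all $\ell_t<k$, put $A_t=\{y\in U_t:g(y)<k\}$. A point of the union descends to $C$ in fewer than $k$ steps and then reaches each $A_t$ within $k$ steps.

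If some $\ell_t=k$, put $A_i=\{y\in G:g(y)\equiv i\pmod k\}$. A point of $G$ of level at least $k$ meets every $A_i$ within $k$ descending steps. Any other point of $G$ descends to $C$ in fewer than $k$ steps. From there it reaches, within $k$ steps, a point of $G$ of level at least $k$.

\medskip
(2) Put $p_i=2i^2$, $M=p_k(p_k+1)$ and $s=kM$. For $2^a\le i<2^{a+1}$, consider the residue class of $2^a(2(i-2^a)+1)$ modulo $2^{2a+1}$. These classes are pairwise disjoint, and the $i$th has modulus at most $p_i$. Hence there is a map $c:\mathbb N\to\{1,\dots,k\}$ that takes the value $i$ on one of any $p_i$ consecutive numbers, for each $i\leq k$.

Take a family $O_1,\dots,O_h$ with $h=s^s$ and minimal union $O$. We claim that there is a chain or a $1$-star for near sets $U_0,\dots,U_s$, with $U_1,\dots,U_s$ disjoint, and with $U_0$ disjoint from them in the case of a chain.

Let $x\in O$. If $\delta(x,O_j)\ge s$ for some $j$, the sets $U_t=\{y:\delta(y,O_j)=s-t\}$ give a chain. Assume otherwise. Define the \emph{type} of $y$ as the vector $(\min(\delta(y,O_j),s))_{j\le h}$, and call it \emph{proper} if some entry is below $s$. The points of a given proper type form a near set. If some point of proper type has successors of $s$ different proper types, we have a $1$-star.

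Suppose there is no such point. Then for every $t<s$ and every $y$, at most $s^t$ indices $j$ satisfy $\delta(y,O_j)=t$. For $t=0$ this follows from disjointness. For the inductive step, an index at distance $t+1<s$ from $y$ is at distance $t$ from a successor of $y$. The type of that successor is proper and determines the indices at distance $t$ from it. Taking $y=x$ gives $h\le1+s+\dots+s^{s-1}<h$, a contradiction. This proves the claim.

Apply Lemma~\ref{root}. We colour $G$, and let $A_i$ be the set of points of colour $i$. Unless stated otherwise, $y$ has colour $c(g(y))$. Fix $i$ and write $p=p_i$. We show that every point of $G$ reaches colour $i$ within $2p(p+2)\le16i^4$ steps.

\emph{A star with some $\ell_t=M$.} A point of level at least $p$ meets colour $i$ within $p$ descending steps. Any other point descends to $C$ and then steps to a point of level at least $M\geq p$. So $2p$ steps suffice.

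\emph{A star with all $\ell_t<M$.} Some $k$ of the numbers $\ell_1,\dots,\ell_s$ have a common value $\ell$. Give the corresponding sets $\{y\in U_t:g(y)=\ell\}$ the colours $1,\dots,k$. A point of level at least $2p$ descends within $2p$ steps through two levels at which $c$ has value $i$, and one of these is not $\ell$. Any other point descends to $C$, where it has a successor of colour $i$. Again $2p$ steps suffice.

\emph{A chain.} Working down from $t=s$, let $Y_t$ be the set of $y\in U_t$ with $\min(g(y),M)=\ell_t$ that, if $t<s$, have a successor in $Y_{t+1}$. Then $C\subseteq Y_0$. Let $u$ be the least index with $\ell_u=M$, or $u=s$ if there is none. For $t<u$, the set $Y_t$ lies on the single level $\ell_t$, and we give it colour $c(t)$.

Call $t$ \emph{early} if $t+p<u$. From $Y_t$ with $t$ early, colour $i$ is reached within $p$ steps, through $Y_{t+1},\dots,Y_{t+p}$. The recoloured sets whose index is not early occupy at most $p$ levels.

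Put $q=p(p+1)\le M$. A point of level at least $q$ descends within $q$ steps through $p+1$ levels at which $c$ has value $i$. One of these levels meets no recoloured set whose index is not early. The point visited there has colour $i$ or lies in some $Y_t$ with $t$ early. So $q+p$ steps suffice.

Any other point descends to $C\subseteq Y_0$ in fewer than $q$ steps. If $0$ is early, $p$ more steps suffice. Otherwise $u\le p<s$, so $\ell_u=M$, and at most $p$ steps lead to a point of $Y_u$. That point has level at least $q$. The total is less than $2q+2p=2p(p+2)$.

In each case the colour classes are admissible. They are nonempty because they are reached from $G\ne\emptyset$.
\end{proof}

\section{AUTOEPISTEMIC LOGIC}

Let $T$ be flat, and let $\nu$ assign a positive integer to each prerequisite. The \emph{padded theory} $T^\nu$ is obtained by replacing
\begin{itemize}
\item each negative occurrence of a formula $K\alpha$ by $K^{[\nu(\alpha)]}\alpha$, and
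\item each positive occurrence of a formula $K\beta$ by $K\beta\vee B\beta$.
\end{itemize}
Objective formulas are unchanged. The treatment of positive occurrences adapts Truszczy\'nski's treatment of justifications \cite{tr91}.

\begin{lemma}\label{same}
$d_{T^\nu}=d_T$. Hence $T^\nu$ and $T$ have the same four operators.
\end{lemma}

\begin{proof}
Under ${\cal H}_{(P,S),I}$, each $K^j\alpha$ with $j\ge1$ is true exactly when $P\models\alpha$. The formula $B\beta$ is true exactly when $S\neq\emptyset$ and $P\models\beta$, so $K\beta\vee B\beta$ has the value of $K\beta$. Both replacements therefore preserve values for all pairs $(P,S)$.
\end{proof}

To describe the $L$-expansions of $T^\nu$, we interpolate between Moore expansions and extensions. Let $Q$ be nonempty and closed. A nonempty structure $F$ disjoint from $Q$ is \emph{self-supporting} if
\[
F\subseteq d_T(Q\cup F,Q).
\]
Once the worlds of $F$ are regarded as possible, $T$ no longer rules them out. This is an analogue of an unfounded set; compare the grounded fixpoints of \cite{bvd15}.

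We call $Q$ \emph{$(-1)$-grounded} if $Q\subseteq D_T(Q)$. For $0\le r\le\infty$, we call $Q$ \emph{$r$-grounded} if $Q=D_T(Q)$ and no self-supporting set has at most $r$ elements. For $r=\infty$ this excludes all self-supporting sets.

The $0$-grounded structures are the nonempty Moore expansions. The $\infty$-grounded ones are the nonempty extensions. To see this, note that an extension satisfies $Q=D_T(Q)$, and assume this equation. Then $Q\subseteq D^{st}_T(Q)$, and the difference is self-supporting if it is nonempty. Conversely, a self-supporting $F$ satisfies $Q\cup F\subseteq d_T(Q\cup F,Q)$, and so lies in $D_T^{st}(Q)$.

We need two facts about evaluation. Consider a model with a base whose interpretations have the same restrictions to the atoms of $T$ as $Q$. At every point, $K\beta\vee B\beta$ is true exactly when $Q\models\beta$, and $K^{[n]}\alpha$ is false if $Q\not\models\alpha$. Let a point $x$ carry the interpretation $I$, and let $P$ be any structure. A formula is antitone in its negative occurrences, so:
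\begin{enumerate}
\item[(a)] If $I\in d_T(P,Q)$, and $K^{[\nu(\alpha)]}\alpha$ is false at $x$ for every prerequisite with $P\not\models\alpha$, then $T^\nu$ is true at $x$.
\item[(b)] If $T^\nu$ is true at $x$, and $K^{[\nu(\alpha)]}\alpha$ is true at $x$ for every prerequisite with $P\models\alpha$, then $I\in d_T(P,Q)$.
\end{enumerate}

\begin{lemma}\label{paint}
Let $Q$ be an $L$-expansion of $T^\nu$. Then $r_L(Q)\ge-1$ and $Q\subseteq D_T(Q)$. Moreover, for each $I_0\notin Q$ there are a finite $m\le|Q|$ and a finite set $\Phi$ of prerequisites for which the following cannot all exist:
\begin{itemize}
\item a structure $P\supseteq Q$ and interpretations $I_1,\dots,I_k\in d_T(P,Q)$, one of which is $I_0$;
\item an $m$-frame for $L$ with disjoint outer sets $A_1,\dots,A_k$;
\item for each $\alpha\in\Phi$ with $Q\models\alpha$ and $P\not\models\alpha$, an index $j$ such that $I_j$ falsifies $\alpha$ and every point of $A_1\cup\dots\cup A_k$ reaches $A_j$ within $\nu(\alpha)$ steps.
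\end{itemize}
In particular, $Q=D_T(Q)$ if $r_L(Q)\ge0$.
\end{lemma}

\begin{proof}
The first assertion follows from Lemmas~\ref{test}, \ref{two}(1) and \ref{same}. As $Q$ is closed, some objective $\vph\in\Th(Q)$ is false in $I_0$. It is derivable from $T_0^\nu\cup N_0$ for some finite $T_0\subseteq T$ and $N_0\subseteq\Neg(Q)$. Let $\Phi$ be the set of prerequisites of $T_0$. Choose a finite $Q_0\subseteq Q$ with the same restrictions to the atoms of $T_0\cup N_0$ as $Q$, and put $m=|Q_0|$.

Suppose that the listed objects exist. Assign $I_j$ to the points of $A_j$, and the $i$th member of $Q_0$ to the remaining points of $X_i$. Every atom then denotes an admissible set. The base carries exactly $Q_0$ and is seen from every point, so $N_0$ holds everywhere. Outside the $A_j$, the theory $T_0^\nu$ holds by (a) with $Q$ in place of $P$. On the $A_j$ it holds by (a) with $P$. Hence $\vph$ holds everywhere, although some point carries $I_0$. This is a contradiction.

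For the last assertion, suppose $I_0\in D_T(Q)\setminus Q$. Take $P=Q$, $k=1$ and any outer set in an $m$-frame for $L$.
\end{proof}

We can now compute the expansions of a padded theory in every normal modal logic.

\begin{theorem}\label{exact}
Let $T$ be flat with at most $N$ prerequisites, where $1\le N<\infty$, and let $\nu(\alpha)\ge3N$ for each of them. Let $Q$ be nonempty and closed, and put $r=r_L(Q)$. Then $Q$ is an $L$-expansion of $T^\nu$ if and only if $r\ge-1$ and $Q$ is $r$-grounded.
\end{theorem}

\begin{proof}
Let $Q$ be an $L$-expansion. By Lemma~\ref{paint}, it remains to exclude a self-supporting $F$ of size at most $r$. For each prerequisite that is false somewhere in $F$, keep one member of $F$ that falsifies it. If there is no such prerequisite, keep any one member. This does not change $d_T(Q\cup F,Q)$. So we may assume $F=\{I_1,\dots,I_k\}$ with $k\le\min(r,N)$. Theorem~\ref{short}(1) now contradicts Lemma~\ref{paint}, with $I_0=I_1$ and $P=Q\cup F$.

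Conversely, let $r\geq-1$ and let $Q$ be $r$-grounded. Then $\Th(Q)$ contains $T^\nu$ and all instances of $L$. Suppose that $Q$ is not an $L$-expansion. By Lemma~\ref{test}, some objective $\vph\in\Th(Q)$ is outside $\Gamma=\Cn_L(T^\nu\cup\Neg(Q))$. Let $\Psi$ consist of $\vph$ and the prerequisites $\alpha$ with $Q\models\alpha$, and put $o=\neg\bigwedge\Psi$. Then $\neg o\notin\Gamma$. Lemma~\ref{canon} gives a model of $\Gamma$ in which $O=[o]$ is outer and minimal. In particular $r\ge0$, so $Q=D_T(Q)$.

Let $n\geq1$ bound $\nu$. Every $x\in O$ reaches $O$ within $n$ steps. Otherwise $K^{[\nu(\alpha)]}\alpha$ would hold at $x$ for each prerequisite in $\Psi$. By (b), the interpretation at $x$ would lie in $D_T(Q)=Q$, although it satisfies $o$.

Split $O$ into nonempty classes $O_1,\dots,O_k$ according to the truth values of the formulas in $\Psi$. By minimality and the preceding paragraph, these form a $k$-family. Hence $k\le r$.

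Choose one point from each class, and let $F$ be the set of their interpretations. It is disjoint from $Q$. Suppose $Q\cup F\models\alpha$ for a prerequisite $\alpha$. Then $\alpha\in\Psi$, so $\alpha$ holds outside $O$, and it holds on every $O_j$ by the choice of $F$. Thus $K^{[\nu(\alpha)]}\alpha$ holds everywhere. By (b), $F\subseteq d_T(Q\cup F,Q)$. So $F$ is self-supporting and has at most $r$ elements, a contradiction.
\end{proof}

For $L=\mathrm{KD45}$ and $T=\Kon(\Delta)$, we recover the correspondence with weak extensions. For $L=\mathrm{S5}$, we recover McDermott's collapse to monotonic reasoning \cite{mc82}.

For logics of full rank we can remove both the finiteness assumption and the dependence on $N$. Fix, once for each alphabet, a list $\alpha_1,\alpha_2,\dots$ of all objective formulas without repetitions. Write $T^*$ for $T^\nu$ with $\nu(\alpha_i)=16i^4$. This translation acts on each formula separately and does not depend on $L$.

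\begin{theorem}\label{full}
If $L$ has full rank and $T$ is flat, then the $L$-expansions of $T^*$ are exactly the nonempty extensions of $T$.
\end{theorem}

\begin{proof}
Let $Q$ be an $L$-expansion, so that $Q=D_T(Q)$. Suppose that $F$ is self-supporting. Take $I_0\in F$, and obtain $m$ and $\Phi$ from Lemma~\ref{paint}. Choose $k$ with $\Phi\subseteq\{\alpha_1,\dots,\alpha_{k-1}\}$. For $i<k$, choose $I_i\in F$, falsifying $\alpha_i$ if possible, and put $I_k=I_0$. Theorem~\ref{short}(2) contradicts Lemma~\ref{paint} with $P=Q\cup F$. So $Q$ is an extension.

Conversely, let $Q$ be a nonempty extension. Then $\Gamma=\Cn_L(T^*\cup\Neg(Q))$ is contained in $\Th(Q)$. Let $P$ be the set of interpretations in the canonical model of $\Gamma$. If $P\models\alpha$, then every $K^{[n]}\alpha$ holds everywhere. By (b), $P\subseteq d_T(P,Q)$, and so $P\subseteq D^{st}_T(Q)=Q$. Hence $\Gamma$ contains all objective formulas of $\Th(Q)$, and Lemma~\ref{test} applies.
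\end{proof}

The proof works for any list that includes the prerequisites of $T$. Listing only these makes $T^*$ polynomial in the size of a finite flat $T$.

Partial semantics reduce to the two-valued ones. The following construction is a one-atom version of Janhunen's doubling of the language \cite{ja00}. Let $z$ be a new atom. The \emph{code} $\la P,S\ra$ of a pair consists of the members of $P$ extended with $z$ true and the members of $S$ extended with $z$ false. Every structure over $\At\cup\{z\}$ is the code of exactly one pair.

For a flat $\vph$, form $\vph^l$ by replacing each negative $K\alpha$ by $K(z\supset\alpha)$ and each positive $K\beta$ by $K(\neg z\supset\beta)$. Form $\vph^u$ in the same way with $z$ and $\neg z$ exchanged. Let $T^z$ keep the objective formulas of $T$, and replace every other $\vph$ by $z\supset\vph^l$ and $\neg z\supset\vph^u$. Directly from the definitions,
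\[
d_{T^z}(\la P,S\ra,\la P',S'\ra)=\la d_T(P,S'),d_T(S,P')\ra .
\]
Setting the arguments equal, or taking greatest fixpoints in the first argument, gives
\begin{equation}\label{code}
D_{T^z}\la P,S\ra=\la{\cal D}_T(P,S)\ra,\qquad
D^{st}_{T^z}\la P,S\ra=\la{\cal D}^{st}_T(P,S)\ra .
\end{equation}

\section{DEFAULT LOGIC VERSUS MODAL\\ NONMONOTONIC LOGICS}

Up to propositional equivalence, $\Kon(\Delta)^*$ translates a default $\frac{\alpha_i:\beta_1,\dots,\beta_k}{\gamma}$ as
\[
K^{[16i^4]}\alpha_i\wedge\bigwedge_j(\neg K\neg\beta_j\wedge K\neg K\neg\beta_j)\supset\gamma .
\]
To show that no other translation can do better, we use a liberal notion of modularity, namely that of \cite{ja99} without the complexity bound.

Let $\At$ be finite. Let $\sigma$ assign to each objective theory $W$ over $\At$ a family $\sigma(W)$ of nonempty structures over $\At_1$. Here $\At_1$ is $\At$ or, for codes, $\At\cup\{z\}$. We call $\sigma$ \emph{representable in $L$} if there is a modal theory $T'$ such that, for every $W$, restriction to $\At_1$ is a bijection from the $L$-expansions of $T'\cup W$ onto $\sigma(W)$. The theory $T'$ may be infinite and may use countably many additional atoms.

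Put $w_L(m)=1$ if $r_L(m)=0$, and $w_L(m)=r_L(m)$ otherwise. The next lemma extends the argument of Gottlob and Janhunen, which uses two formulas and the logic KD45.

\begin{lemma}\label{obst}
Let $o_1,\dots,o_k$, $k\geq1$, be pairwise inconsistent objective formulas over $\At$ that are false throughout $Q$. Suppose that $Q\in\sigma(\{\neg o_j\})$ for all $j$, and $Q\notin\sigma(\emptyset)$. If $\sigma$ is representable in $L$, then $w_L(|Q|)\ge k$.
\end{lemma}

\begin{proof}
Let $T'$ represent $\sigma$, and put $o=\bigvee_jo_j$. Let $Q_j$ be the $L$-expansion of $T'\cup\{\neg o_j\}$ that restricts to $Q$. Since $Q_j\models\neg o$, it is also an $L$-expansion of $T'\cup\{\neg o\}$. By injectivity, all $Q_j$ equal one structure $Q'$.

Put $\Gamma=\Cn_L(T'\cup\Neg(Q'))$. If $\neg o\in\Gamma$, then $Q'$ is an $L$-expansion of $T'$, contrary to $Q\notin\sigma(\emptyset)$. So $[o]$ is outer in the canonical model of $\Gamma$, which is a $|Q|$-frame because $|Q|\le|Q'|$. This settles $k=1$.

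For each $j$ we have $\neg o\in\Cn_L(\Gamma\cup\{\neg o_j\})$. By the deduction theorem, $\delta(\cdot,[o_j])$ is bounded on $[o]$. If $k\ge2$, we can pass through another set $[o_i]$ to make the paths have positive length. So the sets $[o_j]$ form a $k$-family.
\end{proof}

We will use the following test theories. Given $m$ and $k$, choose a finite alphabet and satisfiable, pairwise inconsistent $o_1,\dots,o_k$ whose disjunction $o$ is false in exactly $m$ interpretations. Put
\[
Q_m=\Mod(\neg o),\qquad D_k=\Big\{\frac{\neg o_j:}{\neg o}\ :\ 1\le j\le k\Big\}.
\]
The only extension of $(D_k,\{\neg o_j\})$ is $Q_m$. The only extension of $(D_k,\emptyset)$ is the set of all interpretations. There are no justifications, so the operator $E^{st}_\Delta$ of each of these theories is constant. Hence its only partial extension is $(P,P)$, where $P$ is its extension.

Our main theorem follows.

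\begin{theorem}\label{main}
For every default theory $\Delta$, the four identities of Theorem~\ref{dmt} hold with $T=\Kon(\Delta)^*$. Moreover, for every normal modal logic $L$, the following are equivalent:
\begin{enumerate}
\item $L$ has full rank.
\item For every default theory $\Delta$, the $L$-expansions of $\Kon(\Delta)^*$ are exactly the nonempty extensions of $\Delta$.
\item For every modal theory $T$, the $L$-expansions of $(T^\flat)^*$ are exactly the nonempty extensions of $T$, and those of $((T^\flat)^z)^*$ are exactly the nonempty codes of its partial extensions.
\item For every finite set $D$ of defaults over a finite alphabet, the map from $W$ to the nonempty extensions of $(D,W)$ is representable in $L$.
\item For every such $D$, the map from $W$ to the nonempty codes of partial extensions of $(D,W)$ is representable in $L$.
\end{enumerate}
If $\mathrm{K4}\subseteq L$, these conditions are equivalent to $L\subseteq\mathrm{S4F}$.
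\end{theorem}

\begin{proof}
The first assertion follows from Theorem~\ref{dmt} and Lemma~\ref{same}. Theorem~\ref{full} and the identities \eqref{code} show that (1) implies (3). By Theorem~\ref{dmt}, (3) implies (2). All our translations keep objective formulas unchanged, so (2) implies (4) and (3) implies (5).

Assume (4). Lemma~\ref{obst}, applied to $D_k$ and $Q_m$, gives $w_L(m)\ge k$ for all $m$ and $k$. This is (1). Under (5), use $\la Q_m,Q_m\ra$ instead, and recall that $r_L$ is nonincreasing. The last assertion is Theorem~\ref{examples}(4).
\end{proof}

The equivalence of (1) and (3), together with the fact that (4) implies (1), answers the question of \cite{dmt00} for normal logics. The other two semantics have a weaker criterion. The translation used for them, which replaces $K$ by $B$, is known from embeddings of Moore's logic into S4F \cite{st94}.

\begin{theorem}\label{weak}
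The following are equivalent:
\begin{enumerate}
\item $r_L(m)\ge0$ for all $m$.
\item For every finite $D$ over a finite alphabet, the map from $W$ to the nonempty weak extensions of $(D,W)$ is representable in $L$.
\item The same holds for the nonempty codes of partial weak extensions.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\Cn_L(\Neg(Q))$ decides every $B\psi$ with $\psi$ objective. If $Q\models\psi$, then $B\psi\in\Neg(Q)$. Otherwise $\neg K\psi\in\Neg(Q)$, and necessitation gives $\neg B\psi$.

Assume (1), and replace each $K$ in a flat theory $T$ by $B$. In the presence of $\Neg(Q)$, the result is equivalent to an objective theory $U$ with $\Mod(U)=D_T(Q)$. By Theorem~\ref{exact}, $Q$ is an $L$-expansion of $U$ exactly when $Q=\Mod(U)$. So the $L$-expansions of the translated theory are the nonempty Moore expansions of $T$. Theorem~\ref{dmt} and \eqref{code} give (2) and (3).

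For the converses, apply Lemma~\ref{obst} with $D=\emptyset$ and $k=1$ to $Q_m$ or $\la Q_m,Q_m\ra$.
\end{proof}

The rank also compares any two normal modal nonmonotonic logics. Write $L\preceq L'$ if, for every modal theory $T$ over a finite alphabet, the map from $W$ to the $L$-expansions of $T\cup W$ is representable in $L'$.

\begin{theorem}\label{class}
$L\preceq L'$ if and only if $w_L(m)\le w_{L'}(m)$ for all $m$. When this holds, the representing theories can be taken finite and without new atoms.
\end{theorem}

\begin{proof}
Let $L\preceq L'$. If $r_L(m)\ge-1$, then $Q_m$ is an $L$-expansion of $\{\neg o\}$ by Theorem~\ref{exact}. The corresponding $L'$-expansion has at least $m$ elements, so $r_{L'}(m)\ge-1$ by Lemma~\ref{two}(1).

If $r_L(m)\ge0$, take $k=1$ and $T=\emptyset$. If $r_L(m)\ge k\ge2$, take $T=\Kon(D_k,\emptyset)^\nu$ with $\nu=3k$. In both cases Theorem~\ref{exact} shows that $Q_m$ is an $L$-expansion of every $T\cup\{\neg o_j\}$, but not of $T$. For the latter claim in the second case, one model of each $o_j$ gives a self-supporting set of size $k$. Lemma~\ref{obst} now gives $w_{L'}(m)\ge k$. Thus $w_L\le w_{L'}$.

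Conversely, assume $w_L\le w_{L'}$. Fix $T$ and a nonempty $Q$, and put $m=|Q|$. Call a structure $H$ disjoint from $Q$ \emph{harmless} if $Q$ is an $L$-expansion of $T\cup\{\chi_{Q\cup H}\}$, and \emph{harmful} otherwise. Subsets of harmless sets are harmless. Moreover, $Q$ is an $L$-expansion of $T\cup W$ exactly when
\begin{equation}\label{harm}
Q\subseteq\Mod(W)\quad\mbox{and}\quad\Mod(W)\setminus Q\mbox{ is harmless.}
\end{equation}
A nonempty minimal harmful set $H$ has at most $w_L(m)$ elements. This follows from Lemma~\ref{obst}, applied to the $L$-expansions of $T\cup\{\chi_{Q\cup H}\}\cup W$ and the formulas $\chi_{\{I\}}$ for $I\in H$.

We construct a formula $\theta_Q$ such that $Q$ is an $L'$-expansion of $\{\theta_Q\}\cup W$ exactly under \eqref{harm}. If $\emptyset$ is harmful, take $\bot$. Otherwise $r_L(m)\geq-1$, so $r'=r_{L'}(m)\ge-1$, and we use Theorem~\ref{exact} for $L'$.
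\begin{itemize}
\item If $r'=-1$, no set is harmful. Take $\top$.
\item If $r'=0$, the minimal harmful sets are singletons. Take $\chi_{Q\cup H_0}$, where $H_0$ is their union.
\item If $r'\ge1$, take the conjunction of the formulas $K\chi_{Q\cup H}\supset\chi_Q$ over all harmless $H$, padded as in Theorem~\ref{exact}. After $W$ is added, $Q$ is a Moore expansion exactly when $Q\subseteq\Mod(W)$. The self-supporting sets are then the harmful subsets of $\Mod(W)$. If one exists, there is one of size at most $w_L(m)\le r'$.
\end{itemize}

Finally, put $\gamma_Q=B\chi_Q\wedge\bigwedge_{I\in Q}\neg B\neg\chi_{\{I\}}$. As in the proof of Theorem~\ref{weak}, $\Neg(Q)$ derives $\gamma_Q$, and it derives $\neg\gamma_{Q'}$ for every nonempty $Q'\ne Q$. So in the presence of $\Neg(Q)$, the formula $\bigvee_{Q'}(\gamma_{Q'}\wedge\theta_{Q'})$ is equivalent to $\theta_Q$. This formula is the required representation.
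\end{proof}

By Theorem~\ref{examples}, KD45 and $L_1$ are equivalent under $\preceq$, and
\[
\mathrm{S5}\prec\mathrm{KD45}\prec L_2\prec L_3\prec\dots\prec\mathrm{S4F}.
\]
The logics of full rank form the greatest class. Reiter's semantics is representable in that class and in no other.

In logics containing K4, the iteration of $K$ is redundant. We end by showing that in general it is needed. Let $L_\circ$ be the logic of the frames $Y\oplus m$ in which $Y$ is a finite directed cycle. It has full rank, since the points of $Y$ form a family.

\begin{theorem}\label{sharp}
\begin{enumerate}
\item For $L=L_\circ$ and $N\ge3$, the bound $3N$ in Theorem~\ref{exact} cannot be replaced by $N-2$.
\item There is no set $\tau(a,c)$ of formulas in two atoms such that replacing each default $\frac{\alpha:}{\gamma}$ by $\tau(\alpha,\gamma)$, with facts unchanged, always makes the $L_\circ$-expansions equal to the nonempty extensions. This holds even for finite theories without justifications over finite alphabets.
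\end{enumerate}
\end{theorem}

\begin{proof}
Take $n\geq1$ and the test theory $D_N$ with $N=n+2$. The formula
\[
B\neg o\supset\bigvee_{j\le N}(\neg o_j\wedge K^{[n]}\neg o_j)
\]
belongs to $L_\circ$. Indeed, $B\neg o$ makes $o$ false on the base, and at most $n+1$ points of the cycle lie within distance $n$ of a given point. Also $B\neg o\in\Neg(Q_m)$.

Suppose that $T'\subseteq\Th(Q_m)$, and that $T'\cup\Neg(Q_m)$ derives $(\neg o_j\wedge K^{[n]}\neg o_j)\supset\neg o$ for every $j$. Then it derives $\neg o$. So $Q_m$ is an $L_\circ$-expansion of $T'$ by Lemma~\ref{test}, although it is not an extension of $(D_N,\emptyset)$. Taking $T'=\Kon(D_N,\emptyset)^\nu$ with $\nu=n$ proves (1).

For (2), suppose that $\tau$ exists. Over the alphabet $\{a,c\}$, the extension of $(\{\frac{a:}{c}\},\{a\})$ is the singleton $R=\Mod(a\wedge c)$. Hence $\tau\subseteq\Th(R)$. By the deduction theorem, $\tau\cup\Neg(R)$ derives $(a\wedge K^{[n]}a)\supset c$ for some $n$. Use this $n$ above, and substitute $\neg o_j$ for $a$ and $\neg o$ for $c$. Both formulas hold throughout $Q_m$, so the substitution maps $\Th(R)$ into $\Th(Q_m)$ and $\Neg(R)$ into $\Neg(Q_m)$. Thus $T'=\bigcup_j\tau(\neg o_j,\neg o)$ satisfies the assumptions of the preceding paragraph, a contradiction.
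\end{proof}

\section{DISCUSSION AND FUTURE WORK}

The theorem of \cite{dmt00} assigns Moore's and Reiter's semantics to different operators. We have shown that they are also the values $0$ and $\infty$ of a single parameter of the underlying modal logic, and that every value in between occurs. One padded form of Konolige's translation satisfies that theorem and captures Reiter's consistent extensions in every normal logic that can represent them.

The scope of these results is limited in three ways. First, we compare consistent expansions only, so the empty structure and the pair $(\emptyset,\emptyset)$ are not represented. Second, the impossibility results rely on the one-to-one correspondence in the definition of representability. Third, flattening a theory with nested modalities may increase its size exponentially. This last issue does not arise for default theories.

Several questions remain. The McDermott--Doyle scheme also applies to non-normal logics, and our use of canonical frames does not extend to them. We have not characterized the logics that admit a fixed translation scheme; by Theorem~\ref{sharp} they form a proper subclass of the logics of full rank. Finally, the bound $3N$ is optimal up to a constant factor, but we do not know the best growth rate that can replace $16i^4$.

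\end{document}
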